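# Blind Graph Matching From Sublinearly Many Graph Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind graph matching asks for the node correspondence between two hidden graphs on $n$ nodes, given $M$ noisy outputs of an unknown Laplacian filter on each. The existing guarantee, due to Liu, Scaglione and Wai, needs spectral gaps, small noise and at least order $n\log n$ signals. In this paper we remove the first two requirements and lower the third. For arbitrary graphs, we show that matching the sample covariances improves their error exponent by a factor of order $\min\{M,n\}$, at every noise level. For dense random graphs and filters of contrast $\theta$, order $\theta^{-2}\sqrt{n\log n}$ signals suffice for exact matching, and this order is optimal. We then give a polynomial-time algorithm that is exact with $\theta^{-2}n^{4/5+\epsilon}$ signals, although learning the graphs can require order $\theta^{-2}n$. The two filters may be different, and the guarantee extends to non-isomorphic graphs.

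## I. Introduction

In many networks the links are hidden and only signals on the nodes are recorded. Liu, Scaglione and Wai [1] showed that two such networks can be matched without estimating their topologies. They apply Umeyama's spectral method [2] to the sample covariances and bound its error probability. The method was later adapted to the case where one graph is known [3].

The closest statistical result is that of Han, Rigollet and Stepaniants [4]. For two Gaussian samples with the same covariance up to a permutation, they find the minimax rate in Frobenius loss, using estimators that search over all permutations. Their upper bound assumes $M\ge n\log n$, and it implies exact recovery only when $M\gtrsim n^{3/2}\sqrt{\log n}$.

More is known when the graphs are observed. Gaussian weighted graphs can be matched down to edge correlation of order $\sqrt{\log n/n}$ [5], [6]. The polynomial-time methods of [7]–[9] need correlation bounded away from zero. Node attributes [10] and partially correct seeds [11] provide further help. These analyses assume independent edge pairs, which the entries of a filtered sample covariance are not.

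### A. Contributions

We improve the main theorem of [1], its Proposition 3, in three ways.

- **Arbitrary graphs.** Proposition 1 bounds the error of covariance matching with no spectral gap and no noise ceiling. For every graph and filter pair covered by [1], its exponent is larger by a factor of order at least $\min\{M,n\}$.
- **Optimal sample size.** On dense Erdős–Rényi (ER) graphs, the sample complexity over our filter class has order $\theta^{-2}\sqrt{n\log n}$ (Proposition 2).
- **Polynomial time.** Algorithm 1 is exact on dense random graphs with $\theta^{-2}n^{4/5+\epsilon}$ signals (Proposition 3). To our knowledge, no efficient method was known to match graphs from too few signals to learn them.

The first two results use an estimator that is not known to be efficient. All three assume excitations with independent sub-Gaussian entries, where [1] assumes white excitations and bounded signals.

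### B. Organization and Notations

Section II recalls the result of [1]. Section III gives the model and the estimators, Section IV analyzes them, and Section V concludes. Proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle Y,Z\rangle=\operatorname{tr}(Y^TZ)$. The standard basis is $(e_i)$, and $\Pi=I-\mathbf 1\mathbf 1^T/n$. A permutation matrix has $P_{kl}=1$ when node $k$ of the first graph is matched to node $l$ of the second. Our estimators commute with relabeling, so when analyzing them we take the true matching to be $P^\star=I$. Then $|P|$ is the number of nodes that $P$ moves. The positive constants $c,C$ depend only on the sub-Gaussian bounds below and may change between lines.

## II. Conventional Blind Spectral Matching

Let $L_1,L_2$ be the Laplacians of two undirected weighted graphs on $n$ nodes. We observe
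$$y_m^{(a)}=h_a(L_a)x_m^{(a)}+\sigma_a\tilde x_m^{(a)},\qquad a=1,2,\quad m=1,\dots,M,\tag{1}$$
where $h_a$ is an unknown filter, $x_m^{(a)}$ is a white excitation and $\tilde x_m^{(a)}\sim\mathcal N(0,I)$.

In [1] the graphs are isomorphic and $\sigma_1=\sigma_2=\sigma$. The matrices $h_a(L_a)^2$ have simple eigenvalues, and they order their common eigenvectors in the same way. The method solves a linear assignment problem on the absolute values of the top $K_0$ sample eigenvectors.

Let $\delta$ be the smallest spectral gap adjacent to the top $K_0$ eigenvalues of either matrix. Let $\bar V\in\mathbb R^{n\times K_0}$ hold the absolute values of the true eigenvectors, and put
$$\rho=\min_j\Big([\bar V\bar V^T]_{jj}-\max_{l\ne j}[\bar V\bar V^T]_{lj}\Big),\qquad \bar\sigma^2=\frac{\rho\delta^2}{16K_0+8\sqrt{2K_0}\,\delta}.$$
If $\rho>0$, $\sigma^2<\bar\sigma^2$ and $M$ is large, then [1, Proposition 3] bounds the error probability by
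$$4n\exp\Big(-\frac{M(\bar\sigma^2-\sigma^2)^2}{C_Yn}\Big),\tag{2}$$
where $C_Y$ is proportional to the squared bound on the signal norms.

With the other parameters fixed, (2) asks for order $n\log n$ signals. However, $\operatorname{tr}\bar V\bar V^T=K_0$ forces $\rho\le K_0/n$, and so $\bar\sigma^2\le\delta^2/(16n)$. On any graph, (2) is therefore below one only if $M\ge256\,C_Y\,\delta^{-4}n^3\log n$.

## III. Blind Graph Matching Without Eigenvectors

### A. System Model

We keep the model (1) and assume the following throughout.

**Assumption 1 (Signals).** The entries of all excitations are independent, with mean zero, unit variance and bounded sub-Gaussian norm. The excitations, the noise vectors and the pair of graphs are mutually independent.

We remove the constant component of each signal and define
$$S_a=\frac1M\sum_{m=1}^M\Pi y_m^{(a)}(y_m^{(a)})^T\Pi,\qquad \Sigma_a=\Pi\big(h_a(L_a)^2+\sigma_a^2I\big)\Pi .$$
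Rescaling the signals of either graph does not affect our estimators, so we may choose the scale freely.

The next two assumptions are used only in Propositions 2 and 3.

**Assumption 2 (Random graphs).** Edge $\{k,l\}$ of graph $a$ has weight $\mu+\varsigma\,\omega_{kl}^{(a)}$, where $\mu$ and $\varsigma>0$ are fixed. The pairs $(\omega^{(1)}_{kl},\omega^{(2)}_{kl})$, $k<l$, are i.i.d. Each coordinate has mean zero, unit variance and bounded sub-Gaussian norm. We set $\beta^2=\mathbb E(\omega^{(1)}_{kl}-\omega^{(2)}_{kl})^2$.

This covers ER graphs with fixed edge probability and the Gaussian model, both simulated in [1]. The isomorphic case is $\beta=0$.

Let $X_a$ be the Laplacian with weights $\omega^{(a)}_{kl}/\sqrt n$, and let $\xi^{(a)}$ be its diagonal. Then $L_a=n\mu\Pi+\varsigma\sqrt n\,X_a$. Put $r=(\log n)^{2/3}$. By standard sub-Gaussian bounds [12], $\|\xi^{(a)}\|_\infty\le r/2$ and the off-diagonal part of $X_a$ has norm at most $C$, except with probability smaller than every power of $n$. In that case $\|X_a\|\le r$ for large $n$. We therefore describe the filters by
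$$g_a(z)=h_a(n\mu+\varsigma\sqrt n\,z),\qquad f_a(z)=g_a(z)^2-g_a(0)^2,$$
and choose the scale so that $g_a^2+\sigma_a^2\le1$ on $[-r,r]$.

**Assumption 3 (Filters).** Each $g_a$ is analytic near $\mathcal D=\{z\in\mathbb C:\operatorname{dist}(z,[-r,r])\le1\}$. There are $\theta_1,\theta_2>0$ and $\Lambda=n^{o(1)}$ such that $|f_a|\le\Lambda\theta_a$ on $\mathcal D$. On $[-r,r]$, either $f_a'\le-\theta_a$ for both $a$ (low-pass), or $f_a'\ge\theta_a$ for both $a$ (high-pass).

We call $\theta=\min\{\theta_1,\theta_2\}$ the *contrast*. Noise enters only by reducing it. In the following examples, $\sigma^2=O(h(n\mu)^2)$.

**Example 1 (Heat kernel).** A filter $h(\gamma)\propto e^{-\alpha\gamma/\sqrt n}$ with fixed $\alpha>0$ has contrast $e^{-O(r)}=n^{-o(1)}$. Our sample sizes are then sublinear in $n$.

**Example 2 (Opinion dynamics).** For $\mu>0$, the filter $h(\gamma)=(1+\alpha\gamma)^{-1}$ with fixed $\alpha>0$ has contrast of order $n^{-1/2}$.

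### B. Covariance Matching

The first estimator is the one called the Gromov–Wasserstein estimator in [4]:
$$\widehat P_{\rm cov}\in\arg\max_P\ \langle S_1,PS_2P^T\rangle.\tag{3}$$
Direct covariance matching was set aside in [1] because the two filters differ. Lemma 2 will show that a common spectral ordering is enough to justify it.

### C. A Polynomial-Time Solution

The signal power at a node is nearly a monotone function of its degree. Sorting by power therefore divides both graphs into nearly the same bins, even under different filters. We then identify each node by its covariances with the bin sums.

**Algorithm 1.** The input is the signals and a number of bins $K$. Put $b=\lfloor n/K\rfloor$ and carry out Steps 1–4 for $a=1,2$.

1. Compute $S_a$ from the first half of the signals, and in the same way $\tilde S_a$ from the second half.
2. Let $d$ be the diagonal of $S_a$ and $\tau=\|\Pi d\|/n$. Put $u_l=d_l+\tau\zeta_l$, with independent $\zeta_l$ uniform on $[0,1]$.
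3. Sort the nodes by $u$. For $k\le K$, bin $k$ holds positions $(k-1)b+1,\dots,kb$. Let column $k$ of $U_a\in\mathbb R^{n\times K}$ be the indicator of bin $k$ divided by $\sqrt b$.
4. Let $Z_a$ be $\tilde S_a-\frac{\operatorname{tr}\tilde S_a}{n-1}\Pi$ with its diagonal set to zero.
5. Output $\widehat P\in\arg\max_P\langle P,Z_1U_1U_2^TZ_2\rangle$.

Step 5 is a linear assignment, so the total cost is $O(Mn^2+n^3)$. The algorithm needs no knowledge of the filters, the noise levels or the edge distribution. The perturbation in Step 2 makes the ranking stable.

Signatures built from degrees, or from sums over paired node sets, are familiar for observed graphs [8], [9], [13]. The new difficulty is that the bins and the signatures are nonlinear functions of the same hidden edges.

## IV. Performance Analysis and Bin Selection

### A. Error in Sample Covariances

We have $\Pi y_m^{(a)}=T_a(x_m^{(a)};\tilde x_m^{(a)})$, where $T_a=\Pi[h_a(L_a),\sigma_aI]$ and $T_aT_a^T=\Sigma_a$. The first bound below is the Hanson–Wright inequality [14], and the second follows from it by a net argument.

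**Lemma 1 (cf. [12], [14]).** Let $T$ have $n$ rows and $\|T\|\le1$. Let $x_1,\dots,x_M$ have entries as in Assumption 1, and put $E=\frac1M\sum_mTx_mx_m^TT^T-TT^T$. For a fixed matrix $Q$ and $t\ge1$, each of the following holds with probability at least $1-2e^{-t}$:
$$|\langle E,Q\rangle|\le C\Big(\|Q\|_F\sqrt{\tfrac tM}+\|Q\|\tfrac tM\Big),\qquad \|E\|\le C\Big(\sqrt{\tfrac{n+t}M}+\tfrac{n+t}M\Big).$$

### B. Error Probability on Arbitrary Graphs

Scale the signals so that $\|\Sigma_a\|\le1$. Let $\Delta\le1$ bound the difference between any two eigenvalues of $\Sigma_a$ on $\mathbf 1^\perp$, for each $a$. Define the margin per misplaced node by
$$\kappa=\min_{P\ne I}\frac{\langle\Sigma_1,\Sigma_2-P\Sigma_2P^T\rangle}{|P|}.$$

**Proposition 1.** For any graphs, filters and noise levels with $\kappa>0$, and for every $M$,
$$\Pr(\widehat P_{\rm cov}\ne P^\star)\le n\exp\Big(-c\,\kappa^2M\min\Big\{\frac Mn,\frac1{\Delta^2}\Big\}\Big).\tag{4}$$

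*Proof:* See Appendix A. ∎

**Lemma 2.** Suppose $L_1=L_2=L$.

(i) For graphs and filters as in Section II, $\kappa\ge\rho\delta^2/4$.

(ii) Suppose $h_1^2,h_2^2$ are monotone in the same direction on an interval containing the spectrum of $L$ on $\mathbf 1^\perp$, with slopes of magnitude at least $m_1,m_2$. Then
$$\kappa\ge\frac{m_1m_2}2\min_{P\ne I}\frac{\|L-PLP^T\|_F^2}{|P|}.$$

*Proof:* See Appendix D. ∎

**Remark 1 (Comparison with [1]).** Take $\max_a\|\Sigma_a\|=1$, so that $C_Y\gtrsim1$. Part (i) gives $\bar\sigma^2\le\kappa/(4K_0)$. The exponent in (4) thus exceeds that in (2) by a factor of order at least $K_0^2\min\{M,n\}$. Part (ii) covers every asymmetric graph, including those with repeated eigenvalues or with $\rho\le0$.

### C. Optimal Sample Size on Random Graphs

**Proposition 2.** (i) Under Assumptions 2 and 3 with $\beta=0$, if $M\ge C\theta^{-2}\sqrt{n\log n}$, then $\widehat P_{\rm cov}=P^\star$ with probability $1-o(1)$.

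(ii) Let the first graph be ER with fixed edge probability in $(0,1)$, and let the second be a uniformly relabeled copy. Let the excitations be Gaussian. Take known filters with
$$g_a(z)^2+\sigma_a^2=\tfrac12-\theta z,\qquad\sigma_a^2\le\tfrac14,\qquad0<\theta\le\tfrac1{8r}.$$
Then every estimator finds $P^\star$ with probability at most $CM\theta^2/\sqrt{n\log n}+o(1)$. Every estimator finds the graph, even up to isomorphism, with probability at most $CM\theta^2/n+o(1)$.

*Proof:* See Appendix B. ∎

The filters in (ii) satisfy Assumption 3, so the order in (i) cannot be improved over this class.

### D. Error Probability of Algorithm 1

**Proposition 3.** Fix $\epsilon>0$. Suppose Assumptions 2 and 3 hold, and that
$$n^\epsilon\le K\le n^{2/5},\qquad\beta\le\frac{n^{-\epsilon}}K,\qquad M\theta^2\ge\frac{n^{1+\epsilon}}{\sqrt K}.\tag{5}$$
Then, for every fixed $D>0$ and all large $n$, Algorithm 1 satisfies $\Pr(\widehat P\ne P^\star)\le n^{-D}$.

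*Proof:* See Appendix C. ∎

### E. Method for Bin Selection

More bins give longer signatures, but the bins must be wide enough to agree across the two graphs. For isomorphic graphs, the choice $K=\lfloor n^{2/5}\rfloor$ needs no tuning. By Proposition 3 it gives exact matching whenever
$$M\ge\theta^{-2}n^{4/5+\epsilon}$$
for some fixed $\epsilon>0$.

Now let $\beta\le n^{-\gamma}$ with $0<\gamma\le2/5$. Taking $K=\lfloor n^{\gamma-\epsilon'}\rfloor$ with $\epsilon'$ small shows that $\theta^{-2}n^{1-\gamma/2+\epsilon}$ signals suffice. Such non-isomorphic pairs lie outside the analysis in [1].

## V. Conclusions

Blind graph matching needs neither spectral gaps nor small noise. On dense random graphs, in units of $\theta^{-2}$, its optimal sample size has order $\sqrt{n\log n}$, and $n^{4/5+\epsilon}$ signals suffice in polynomial time. Both are below the order $n$ needed for topology inference over the same filter class. We have not shown that the exponent $4/5$ is optimal for efficient algorithms, and we have not tested Algorithm 1 numerically.

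## Appendix A: Proof of Proposition 1

As in [5], [6], we group permutations by $k=|P|$. For symmetric $Z$, the matrix $Z-PZP^T$ is supported on $k$ rows and $k$ columns. Hence
$$\|Z-PZP^T\|_F^2\le8k\max_i\|Ze_i\|^2.\tag{6}$$
Since $P$ commutes with $\Pi$, we may subtract a multiple of $\Pi$ from $\Sigma_a$. So $\Sigma_a-P\Sigma_aP^T$ has Frobenius norm at most $\sqrt{8k}\,\Delta$ and spectral norm at most $2\Delta$. For a transposition, the numerator of $\kappa$ equals $\frac12\langle\Sigma_1-P\Sigma_1P,\Sigma_2-P\Sigma_2P\rangle$. This gives $\kappa\le4\Delta^2\le4$.

Let $t=c_0\kappa^2M\min\{M/n,\Delta^{-2}\}$ with $c_0$ small, and let $\eta=ne^{-t}$. We may assume $\eta<1$. Then
$$nt/M^2\le c_0\kappa^2,\qquad\Delta^2t/M\le c_0\kappa^2,\qquad t/M\le4c_0\kappa\le1.\tag{7}$$

Put $E_a=S_a-\Sigma_a$ and $v=(n+t)/M$. By Lemma 1 with parameter $5t$, with probability at least $1-\eta/2$ we have $\|E_2\|\le C(\sqrt v+v)$ and $\max_i[S_2]_{ii}\le C$. On this event, $\max_i\|E_2e_i\|\le C\sqrt v$. This is immediate for $v\le1$. For $v>1$ it follows from $\|S_2e_i\|^2\le\|S_2\|[S_2]_{ii}$.

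Next,
$$\langle S_1,S_2-PS_2P^T\rangle\ge\kappa k+\langle E_2,\Sigma_1-P^T\Sigma_1P\rangle+\langle E_1,S_2-PS_2P^T\rangle.$$
Apply Lemma 1 with parameter $5kt$ to both random terms, conditioning on $S_2$ for the second. The total failure probability over all $P\neq I$ is at most $\sum_{k\ge2}4n^ke^{-5kt}\le\eta/2$. By (6) and $t\le M$, the two terms have total magnitude at most
$$Ck\Big(\Delta\sqrt{t/M}+\sqrt{vt/M}+vt/M\Big).$$
By (7) this is less than $\kappa k$ when $c_0$ is small. So $I$ is the unique maximizer in (3) with probability at least $1-\eta$. ∎

## Appendix B: Proof of Proposition 2

**Part (i).** Write $X=X_1=X_2$. We use the usual argument for the asymmetry of random graphs (cf. [15]). A permutation with $|P|=k$ moves at least $k(n-2)/2$ node pairs. Among them we can choose at least $k(n-2)/6$ disjoint couples, each consisting of a pair and its image.

By the Paley–Zygmund inequality, the two standardized weights in a couple differ by at least $c$ with probability at least $c$. The couples are independent. Chernoff's bound gives $\|X-PXP^T\|_F^2\ge ck$ except with probability $e^{-ckn}$, and $\sum_{k\ge2}n^ke^{-ckn}=o(1)$.

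When also $\|X\|\le r$, Lemma 2(ii) gives $\kappa\ge c\theta_1\theta_2$, and we may take $\Delta\le2\Lambda\max_a\theta_a$. The claim follows from (4).

**Part (ii).** We use Fano's inequality and a second moment of Gaussian mixtures, as in [4]. Put $t_0=\sqrt{n\log n}$. We may assume $M\theta^2\le c_1t_0$ for a small constant $c_1$, since otherwise the matching bound is trivial.

*Step 1: Revealing the degrees.* Write $X_1=\operatorname{diag}(\xi)-W$, so that $\xi=W\mathbf 1$. Choose $C_0$ such that $\Pr(\|W\|>t)\le e^{-cnt^2}$ for $t\ge C_0$ [12]. Let $\mathcal W$ be the convex set of symmetric matrices with zero diagonal and norm at most $C_0$.

There are at most $n^n$ degree vectors. So with probability $1-o(1)$ we have $W\in\mathcal W$, and the realized value of $\xi$ satisfies
$$\|\xi\|_\infty\le r/2,\qquad\Pr(W\mathbf 1=\xi,\ W\in\mathcal W)\ge n^{-2n}.\tag{8}$$

Condition on this event and reveal both degree vectors. Then $P^\star$ is independent of $W$ and uniform on the $N$ degree-preserving bijections. There are at most $Cr\sqrt n$ distinct degrees, so $N\ge n!/(Cr\sqrt n)^n$ and $\log N\ge t_0^2/3$ for large $n$.

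The component of a signal along $\mathbf 1$ is independent of everything else, so we may give it variance $1/2$. In the true labeling, all $2M$ signals then have covariance $D_\xi+\theta W$, where $D_\xi=\frac12I-\theta\operatorname{diag}(\xi)\succeq\frac14I$.

Let $\mathbb P_P$ be the law of the data given $P^\star=P$. Let $\mathbb Q$ be the law obtained by dropping the term $\theta W$. It does not depend on $P$. Put $A=\theta D_\xi^{-1/2}WD_\xi^{-1/2}$, and define $A'$ in the same way from an independent copy $W'$. Jensen's inequality and a Gaussian integral give
$$\mathrm{KL}(\mathbb P_P\|\mathbb Q)\le\log\mathbb E_{\rm cond}\,e^{MF},\qquad F=-\log\det(I-AA').\tag{9}$$

In Steps 2 and 3 we keep $D_\xi$ fixed, but let $x=(W,W')$ have its unconditioned product law. By (8), the conditioned law is supported on $\mathcal W^2$ and has density at most $n^{4n}$ with respect to that law.

*Step 2: A set on which $F$ is small.* A term of a minor $\det A_{IJ}$ has nonzero mean only if every edge in it occurs twice. This forces $I=J$ with $|I|$ even. By the Cauchy–Binet formula,
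$$\mathbb E\det(I-AA')=\sum_{|I|\text{ even}}(\mathbb E\det A_{II})^2\ge1.$$
Thus $V=(\det(I-AA')-1)/\theta^2$ has nonnegative mean.

With $Y=16n\|W\|\|W'\|$ we have $|V|\le Ye^{\theta^2Y}$. Since $\theta\to0$, for large $n$ this gives $|V|\le e^n$ on $\mathcal W^2$. With the tail bound on $\|W\|$, it also gives $\mathbb E[|V|;x\notin\mathcal W^2]=o(1)$.

Let $\mathcal A=\{x\in\mathcal W^2:V\ge-1\}$. Then $0\le\mathbb EV\le(e^n+1)\Pr(\mathcal A)-1+o(1)$. Hence $\Pr(\mathcal A)\ge e^{-2n}$. On $\mathcal A$ we have $F\le2\theta^2$.

*Step 3: Concentration.* On $\mathcal W^2$ we have $\|A\|,\|A'\|\le4C_0\theta$. Differentiating $\log\det$ shows that there the gradient of $F$ has norm at most $C\theta^2\sqrt n$, and its Hessian has spectral norm at most $C\theta^2$. Each coordinate $x_e$ takes two values at distance at most $C/\sqrt n$. For realizations $x,x^*\in\mathcal W^2$, Taylor's formula therefore gives
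$$F(x)\le F(x^*)+\sum_{e:\,x_e\ne x_e^*}\alpha_e(x),\qquad\alpha_e(x)=C\Big(\frac{|\partial_eF(x)|}{\sqrt n}+\frac{\theta^2}n\Big),$$
and $\|\alpha(x)\|\le C\theta^2$.

Talagrand's inequality [16] states that, under any product measure,
$$\Pr(\mathcal A)\,\Pr\Big(\sup_{\|\alpha\|\le1}\min_{x^*\in\mathcal A}\sum_{e:\,x_e\ne x_e^*}|\alpha_e|\ge t\Big)\le e^{-t^2/4}.$$
Consequently, for $t\ge7t_0$,
$$\Pr\nolimits_{\rm cond}(F>C\theta^2t)\le n^{4n}e^{2n-t^2/4}\le e^{-t^2/8}.$$
Integrating this tail with $M\theta^2\le c_1t_0$ gives $\mathbb E_{\rm cond}e^{MF}\le e^{CM\theta^2t_0}+1$. By (9) and Fano's inequality, the conditional success probability is at most $(CM\theta^2t_0+2\log2)/\log N$. This proves the matching bound.

*Step 4: Learning the graph.* Here $M$ is arbitrary. With probability $1-o(1)$, $\|X_1\|\le r$ and $\|X_1\|_F^2\le Cn$. Each signal then has divergence at most $C\theta^2n$ from $\mathcal N(0,I/2)$. Each isomorphism class has probability at most $e^{-cn^2}$. Fano's inequality gives the last claim. ∎

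## Appendix C: Proof of Proposition 3

**Conventions.** Decreasing $\epsilon$ weakens (5), so assume $\epsilon\le1/10$. Replacing $X_a$ by $-X_a$ and $g_a(z)$ by $g_a(-z)$ if necessary, assume $f_a'\ge\theta_a$. With $\psi=\sqrt{K/n}$, (5) gives
$$M^{-1/2}\le\theta_an^{-2/5-\epsilon/2},\qquad n^{-1/2}\le\psi n^{-\epsilon/2}.\tag{10}$$

We write $Y\prec y$, or $Y=O_\prec(y)$, if $\Pr(\|Y\|>n^{\gamma}y)\le n^{-D}$ for all fixed $\gamma,D>0$ and large $n$. This notation absorbs $r$ and $\Lambda$, and it survives polynomially many union bounds. We drop the index $a$ where it plays no role.

We may work on the event $\|X\|\le r$. Since $X\mathbf 1=0$ and $f(0)=0$,
$$T=\Pi[g(X),\sigma I],\qquad\Sigma=f(X)+f_0\Pi,\qquad f_0=g(0)^2+\sigma^2.\tag{11}$$

As in [7], we use resolvents. Let $G(z)=(X-z)^{-1}$ for $z$ on the contour $\Gamma=\partial\mathcal D$. Let $\nu_i$ be the spectral measure of $X$ at $e_i$, so that $G_{ii}(z)=\int(y-z)^{-1}\nu_i(dy)$. For $x,y\in[-r,r]$, Cauchy's formula gives
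$$f(X)=-\frac1{2\pi\mathrm i}\oint_\Gamma fG\,dz,\qquad \frac1{2\pi\mathrm i}\oint_\Gamma\frac{f(z)\,dz}{(x-z)(y-z)}=f[x,y]\in[\theta_a,\Lambda\theta_a],\tag{12}$$
where $f[x,y]$ is the divided difference.

Fix $i\ne j$ and put $R=\{i,j\}$. We use the following objects.

- $w_i$ and $w_j$ are columns $i$ and $j$ of $X$, with their entries in $R$ set to zero.
- $B$ is the principal submatrix of $X$ on $R^c$.
- $B^0$ is the Laplacian of the weights $\omega_{kl}/\sqrt n$ inside $R^c$.
- $H$ and $H^0$ are the resolvents of $B$ and $B^0$, padded with zeros.
- $U^0$ is the bin matrix obtained by sorting $R^c$ by the diagonal of $B_1^0$, with ties broken by index and $i,j$ placed last.

Both $H_a^0$ and $U^0$ are independent of all edges at $R$. We may assume that $G,H,H^0$ have norm at most one on $\Gamma$. Our estimates hold uniformly on $\Gamma$, by a polynomial net and Lipschitz continuity. Transposes involve no conjugation.

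**A resampling that preserves $B$.** Let $(s_l)_{l\notin R}$ be independent uniform signs. Whenever $s_l=-1$, exchange the weights of $\{i,l\}$ and $\{j,l\}$ in both graphs. Recompute everything with the same excitations, noise and $\zeta$, and mark the results with primes.

For every value of $s$, the primed system has the original law. It is therefore independent of $s$. Degrees outside $R$ do not change, so $H'=H$. With $w^\pm=(w_i\pm w_j)/2$,
$$w^+=(w^+)',\qquad w_l^-=s_l\,(w^-_l)'.\tag{13}$$

We need two lemmas.

**Lemma 3.** The following estimates hold.

(a) Each of $\|H-H^0\|$, $\|Hw_i\|_\infty$ and $G_{ij}$ is $O_\prec(n^{-1/2})$. Also $1/G_{ii}\prec1$ and $\|X_1-X_2\|\prec\beta+n^{-1/2}$.

(b) $e_i-Ge_i/G_{ii}=Hw_i+O_\prec(n^{-1/2})$.

(c) $G-H$ has rank at most two. For $l\notin R$, $(G-H)e_l\prec n^{-1/2}$ and $(G-H)_{ll}\prec n^{-1}$.

(d) $f(X)_{ii}-f(X)_{jj}=c_{ij}(\xi_i-\xi_j)+O_\prec(\theta_an^{-1/2})$, where $c_{ij}\in[\theta_a,\Lambda\theta_a]$.

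*Proof:* See Appendix E. ∎

**Lemma 4.** (a) $\|U_a-U^0\|_F\prec\sqrt K\,n^{-\epsilon/4}$.

(b) For any random vector $x$ with $\|x\|_\infty\prec n^{-1/2}$, we have $(U_a-U_a')^Tx\prec\psi n^{-1/10}$.

*Proof:* See Appendix F. ∎

**Step 1: Size of the resolvent signatures.** Define
$$t_i(z)=U^T\big(e_i-G(z)e_i/G_{ii}(z)\big).$$
Their sum is $U^T(\mathbf 1-Gv)$ with $v_l=1/G_{ll}$. Hence
$$\frac1n\sum_lt_l\prec n^{-1/2}.\tag{14}$$

Put $q^\pm=U'^THw^\pm$. Lemmas 3(a,b) and 4(b), with (10), give
$$t_i=q^++q^-+O_\prec(\psi n^{-\epsilon/2}),\qquad t_j=q^+-q^-+O_\prec(\psi n^{-\epsilon/2}).\tag{15}$$
Condition on the primed system. By (13), $q^+$ is fixed and $q^-$ is linear in the signs. Since $\|w^-\|_\infty\prec n^{-1/2}$, Hoeffding's inequality gives
$$x^Tq^-\prec\|x\|\,n^{-1/2}\tag{16}$$
for any $x$ determined by the primed system. In particular $q^-\prec\psi$, so $t_i-t_j\prec\psi$ for all pairs. Averaging over $j$ and using (14) gives $t_i\prec\psi$. Then (15) gives $q^+\prec\psi$.

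**Step 2: Their inner products.** Evaluate quantities of graph 1 at $z_1\in\Gamma$ and those of graph 2 at $z_2\in\Gamma$. By (15), and by (16) with $x=q_1^+$,
$$(t_i^{(1)})^T(t_i^{(2)}-t_j^{(2)})=2(w_1^-)^TQw_2^-+O_\prec(\psi^2n^{-\epsilon/2}),\qquad Q=H_1U_1'U_2'^TH_2 .$$
Here the subscripts on $w^-$ and $q^+$ denote the graph. The matrix $Q$ is independent of $s$, and $\|Q\|_F\le\sqrt K$. The Hanson–Wright inequality in $s$ gives
$$(w_1^-)^TQw_2^-=\sum_lw^-_{1,l}w^-_{2,l}Q_{ll}+O_\prec(\sqrt K/n).$$

Let $Q^0=H_1^0U^0(U^0)^TH_2^0$. The resampling leaves $U^0$ unchanged, so Lemma 4(a) also holds for $U_a'$. With Lemma 3(a), this gives $\|H_aU_a'-H_a^0U^0\|_F\prec\sqrt Kn^{-\epsilon/4}$. Thus the nuclear norm of $Q-Q^0$, and with it $\sum_l|Q_{ll}-Q_{ll}^0|$, is $O_\prec(Kn^{-\epsilon/4})$. Replacing $Q$ by $Q^0$ in the sum therefore costs $O_\prec(\psi^2n^{-\epsilon/4})$.

The products $w^-_{1,l}w^-_{2,l}$, $l\notin R$, are independent of each other and of $Q^0$. They are sub-exponential on the scale $1/n$, with mean $(1-\beta^2/2)/(2n)$. Bernstein's inequality gives
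$$2\sum_lw^-_{1,l}w^-_{2,l}Q^0_{ll}=\frac1n\operatorname{tr}Q^0+O_\prec\big(\beta^2\psi^2+\sqrt K/n\big).$$

In $\operatorname{tr}Q^0$, replace successively $U^0$ by $U_1$, $H_a^0$ by $H_a$, $H_a$ by $G_a$, and $G_2(z_2)$ by $G_1(z_2)$. By Lemmas 3 and 4, the four errors are $O_\prec(Kn^{-\epsilon/4})$, $O_\prec(Kn^{-1/2})$, $O(1)$ and $O_\prec(K\beta+Kn^{-1/2})$. So for all $i\ne j$,
$$(t_i^{(1)})^T(t_i^{(2)}-t_j^{(2)})=\mathcal T+O_\prec(\psi^2n^{-\epsilon/4}),\qquad\mathcal T=\frac1n\operatorname{tr}\big(U_1^TG_1(z_1)G_1(z_2)U_1\big).$$
Averaging over $j\ne i$ removes the term $t_j^{(2)}$, by (14). Comparing the averaged estimate with the original one, we obtain for all $i,j$
$$(t_i^{(1)})^Tt_j^{(2)}=\mathbb 1_{\{i=j\}}\,\mathcal T+O_\prec(\psi^2n^{-\epsilon/4}).\tag{17}$$

**Step 3: Inserting the filters.** By (12), the noiseless signature of node $i$ is
$$\phi_i=U^T\big(f(X)e_i-f(X)_{ii}e_i\big)=\frac1{2\pi\mathrm i}\oint_\Gamma f\,G_{ii}\,t_i\,dz\prec\theta_a\psi .$$
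Put $\Phi_a(x)=\int f_a[x,y]\,\nu_i^{(a)}(dy)$, which is at least $\theta_a$ on $[-r,r]$. Integrating (17) in $z_1$ and $z_2$ gives
$$(\phi_i^{(1)})^T\phi_j^{(2)}=\frac{\mathbb 1_{\{i=j\}}}n\operatorname{tr}\big(U_1^T(\Phi_1\Phi_2)(X_1)U_1\big)+O_\prec(\theta_1\theta_2\psi^2n^{-\epsilon/4}).\tag{18}$$
For $i=j$ the first term is at least $\theta_1\theta_2\psi^2$, because $U_1$ has $K$ orthonormal columns.

**Step 4: Sampling error.** Let $\tilde E=\tilde S-\Sigma$ and $\hat f_0=\operatorname{tr}\tilde S/(n-1)$. By (11), the observed signature is
$$\hat\phi_i=U^TZe_i=\phi_i+\chi_i+\eta_i,\qquad\chi_i=\frac{\hat f_0-f_0}nU^T(\mathbf 1-e_i),\qquad\eta_i=U^T(I-e_ie_i^T)\tilde Ee_i .$$
Lemma 1 and (10) give $\hat f_0-f_0\prec\theta_a$, so $\chi_i\prec\theta_an^{-1/2}$.

Condition on the graphs and the bins. Lemma 1 gives $x^T\eta_i^{(a)}\prec\|x\|/\sqrt M$ for any $x$ independent of $\tilde E_a$. In particular $\eta_i\prec\sqrt{K/M}$. Apply this bound for $a=1$ with $x=\hat\phi_j^{(2)}$, and for $a=2$ with $x=\phi_i^{(1)}+\chi_i^{(1)}$. By (5),
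$$\frac{(\hat\phi_i^{(1)})^T\hat\phi_j^{(2)}-(\phi_i^{(1)})^T\phi_j^{(2)}}{\theta_1\theta_2\psi^2}\prec\frac n{\sqrt K\,M\theta^2}+\sqrt{\frac n{KM\theta^2}}+\frac1{\sqrt K}\le3n^{-\epsilon/2}.$$

Combine this with (18). With probability at least $1-n^{-D}$, every diagonal entry of $Z_1U_1U_2^TZ_2$ exceeds every off-diagonal entry. The assignment step then returns $I$. ∎

## Appendix D: Proof of Lemma 2

Fix $P$ and put $\mathcal B(Y,Z)=\langle Y,Z-PZP^T\rangle$. Then $\mathcal B(Y,Y)=\frac12\|Y-PYP^T\|_F^2$. By von Neumann's trace inequality, $\mathcal B(Y,Z)\ge0$ if the symmetric matrices $Y,Z$ have a common eigenbasis in which both spectra are nonincreasing. Adding multiples of $I$ or $\mathbf 1\mathbf 1^T$ to either argument does not change $\mathcal B$.

(i) Let $v_k$ be the ordered eigenvectors and $Q_k=\sum_{l\le k}v_lv_l^T$. Up to a multiple of $I$, the matrix $h_a(L)^2$ is a nonnegative combination of the $Q_k$, with the consecutive spectral gaps as coefficients. Put $D_k=Q_k-PQ_kP^T$, so that $D_0=D_n=0$. Dropping nonnegative cross terms gives
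$$\mathcal B(\Sigma_1,\Sigma_2)\ge\frac{\delta^2}2\sum_{k\le K_0}\|D_k\|_F^2\ge\frac{\delta^2}8\sum_{k\le K_0}\|D_k-D_{k-1}\|_F^2=\frac{\delta^2}4\sum_{k\le K_0}\big(1-(v_k^TPv_k)^2\big).$$
Now $(v_k^TPv_k)^2\le|v_k^TPv_k|\le\bar v_k^TP\bar v_k$. So the last sum is at least $\operatorname{tr}\big((I-P)\bar V\bar V^T\big)\ge\rho|P|$.

(ii) Work on $\mathbf 1^\perp$, which $P$ preserves. Let $L^\pm=\pm L$, with the sign of the slopes. Then $\Sigma_a=m_aL^\pm+Y_a$, where $Y_a$ is a nondecreasing function of $L^\pm$. All four terms in the expansion of $\mathcal B(\Sigma_1,\Sigma_2)$ are nonnegative, and one of them is $m_1m_2\mathcal B(L,L)$. ∎

## Appendix E: Proof of Lemma 3

We compare $B$ with $B^0$, as in [17]. Since $B-B^0=-\operatorname{diag}(w_i+w_j)$ on $R^c$, we have $\|H-H^0\|\prec n^{-1/2}$. The matrix $W_R=[w_i,w_j]$ is independent of $H^0$ and has norm $O_\prec(1)$. Apply the Hoeffding and Hanson–Wright inequalities with $H^0$, and then replace $H^0$ by $H$. This gives
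$$\|Hw_i\|_\infty\prec n^{-1/2},\qquad W_R^THW_R=\tfrac1n(\operatorname{tr}H^0)I_2+O_\prec(n^{-1/2}).$$

With $J=[e_i,e_j]$, the Schur complement formula reads
$$N:=(G_{RR})^{-1}=X_{RR}-zI_2-W_R^THW_R,\qquad G-H=(J-HW_R)\,G_{RR}\,(J-HW_R)^T.\tag{19}$$
Hence $N\prec1$, $N_{ij}\prec n^{-1/2}$ and $N_{ii}-N_{jj}=\xi_i-\xi_j+O_\prec(n^{-1/2})$.

We have $G_{RR}=\det(G_{RR})\operatorname{adj}(N)$ and $|\det G_{RR}|\le1$. It follows that $G_{ij}\prec n^{-1/2}$ and
$$G_{ii}-G_{jj}=-(\xi_i-\xi_j)G_{ii}G_{jj}+O_\prec(n^{-1/2}).\tag{20}$$
Also $N_{ii}G_{ii}=1-N_{ij}G_{ij}=1+O_\prec(1/n)$, so $1/G_{ii}\prec1$.

The matrix $X_1-X_2$ is the sum of the independent centered terms $n^{-1/2}(\omega^{(1)}_{kl}-\omega^{(2)}_{kl})(e_k-e_l)(e_k-e_l)^T$. Its matrix variance is $2\beta^2$. Truncating the weights at $\log n$ and applying the matrix Bernstein inequality [12] gives $\|X_1-X_2\|\prec\beta+n^{-1/2}$. This proves (a).

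By (19), $Ge_i=(e_i-Hw_i)G_{ii}+(e_j-Hw_j)G_{ij}$, which gives (b). For $l\notin R$, row $l$ of $J-HW_R$ is $O_\prec(n^{-1/2})$, so (19) gives (c). Finally, integrating (20) by (12) gives (d), with $c_{ij}=\iint f[x,y]\,\nu_i(dx)\nu_j(dy)$. ∎

## Appendix F: Proof of Lemma 4

**Preliminaries.** Except with probability smaller than every power of $n$,
$$\text{every interval of length }x\ge n^{-1/2}\text{ contains at most }Cnx\text{ of the }\xi_l.\tag{21}$$
To see this, split the nodes into two halves and condition on the weights inside one half. The $\xi_l$ in that half are then independent. By the Berry–Esseen theorem, each lies in a given interval of length $n^{-1/2}$ with probability at most $Cn^{-1/2}$. Apply Chernoff's bound on a grid of such intervals covering $[-r,r]$, and repeat for the other half.

Lemma 1, Lemma 3(d), (10) and (11) give
$$d_k-d_l=c_{kl}(\xi_k-\xi_l)+O_\prec(\theta_an^{-2/5-\epsilon/2}).\tag{22}$$
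By (21), at least half of all pairs satisfy $|\xi_k-\xi_l|\ge c$. Hence, outside a negligible event,
$$c\,\theta_an^{-1/2}\le\tau\prec\theta_an^{-1/2}.\tag{23}$$
In particular, (22) also holds with $u$ in place of $d$.

**Part (a).** Compare the ordering by $\xi^{(1)}$ with the ordering by $u^{(a)}$, or with the one that defines $U^0$. If two nodes outside $R$ are ordered differently, then (22), Lemma 3(a) and (5) give
$$\xi_k^{(1)}-\xi_l^{(1)}\prec n^{-2/5-\epsilon/2}+\beta\le2n^{-\epsilon/2}/K .$$
By (21), each node outside $R$ moves by $O_\prec(n^{1-\epsilon/2}/K)$ positions. There are $K$ bin boundaries, so $O_\prec(n^{1-\epsilon/2})$ nodes change bins. Each contributes at most $2/b$ to the squared Frobenius distance. This proves (a).

**Part (b).** Let $l\notin R$. The two systems share $H$. So Lemma 3(c), (11) and Cauchy's formula give
$$\Sigma_{ll}-\Sigma'_{ll}\prec\theta_a/n,\qquad(T-T')^Te_l\prec n^{-1/2}.$$
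For the second bound we used $|g|^2\le1+\Lambda\theta_a$ on $\Gamma$ and $(g(X)-g(X'))\mathbf 1=0$.

Apply the Hanson–Wright inequality to the difference of the two quadratic forms that define $d_l$ and $d_l'$. With (10), this gives
$$d_l-d_l'\prec\theta_a/n+(nM)^{-1/2}\prec\theta_an^{-9/10}.$$
For $l\in R$ we have $d_l-d'_l\prec\theta_a$. Thus $|\tau-\tau'|\le\|d-d'\|/n\prec\theta_a/n$, and
$$u_l-u'_l\prec\theta_an^{-9/10}\qquad(l\notin R).\tag{24}$$

Now condition on $d$ and consider an interval of length $\theta_an^{-9/10}$. A value $u_l$ can lie in it only if $d_l$ is within $\tau$ of it. By (21)–(23), there are $O_\prec(n^{3/5})$ such nodes. By (23), each lands in the interval with probability at most $Cn^{-2/5}$, independently of the others. Chernoff's bound and a polynomial cover of the range of $u$ show that every such interval contains $O_\prec(n^{1/5})$ of the $u_l$.

By (24), each node outside $R$ therefore moves by $O_\prec(n^{1/5})$ positions under the resampling. So each bin changes in $O_\prec(n^{1/5})$ nodes, and
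$$(U-U')^Tx\prec\sqrt{K/b}\;n^{1/5}\,n^{-1/2}\prec\psi\sqrt K\,n^{-3/10}\le\psi n^{-1/10}.\qquad∎$$

## References

[1] H. Liu, A. Scaglione, and H.-T. Wai, "Blind graph matching using graph signals," arXiv:2306.15747.

[2] S. Umeyama, "An eigendecomposition approach to weighted graph matching problems," *IEEE Trans. Pattern Anal. Mach. Intell.*, 1988.

[3] H. Liu, A. Scaglione, and S. Peisert, "Privacy leakage in graph signal to graph matching problems," *Proc. ICASSP*, 2024.

[4] Y. Han, P. Rigollet, and G. Stepaniants, "Covariance alignment: from maximum likelihood estimation to Gromov–Wasserstein," arXiv:2311.13595.

[5] L. Ganassali, "Sharp threshold for alignment of graph databases with Gaussian weights," *Proc. Math. Sci. Mach. Learn.*, 2022.

[6] Y. Wu, J. Xu, and S. H. Yu, "Settling the sharp reconstruction thresholds of random graph matching," *IEEE Trans. Inf. Theory*, 2022.

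[7] Z. Fan, C. Mao, Y. Wu, and J. Xu, "Spectral graph matching and regularized quadratic relaxations II: Erdős–Rényi graphs and universality," arXiv:1907.08883.

[8] J. Ding, Z. Ma, Y. Wu, and J. Xu, "Efficient random graph matching via degree profiles," *Probab. Theory Related Fields*, 2021.

[9] J. Ding and Z. Li, "A polynomial time iterative algorithm for matching Gaussian matrices with non-vanishing correlation," *Found. Comput. Math.*, 2024.

[10] Z. Wang, W. Wang, and L. Wang, "Efficient algorithms for attributed graph alignment with vanishing edge correlation," arXiv:2308.09210.

[11] L. Yu, J. Xu, and X. Lin, "Graph matching with partially-correct seeds," *J. Mach. Learn. Res.*, 2021.

[12] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[13] L. Babai, P. Erdős, and S. M. Selkow, "Random graph isomorphism," *SIAM J. Comput.*, 1980.

[14] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, 2013.

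[15] J. H. Kim, B. Sudakov, and V. H. Vu, "On the asymmetry of random regular graphs and random graphs," *Random Structures Algorithms*, 2002.

[16] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publ. Math. IHÉS*, 1995.

[17] J. Huang and B. Landon, "Spectral statistics of sparse Erdős–Rényi graph Laplacians," arXiv:1510.06390.
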